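# Closed-Form Blind Separation of Unitary Mixtures Asymptotically Beats Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blind separation saves training symbols, but it needs non-Gaussian sources, which carry less information than Gaussian ones. We quantify this trade-off for $r$ real or complex sources, mixed by an unknown unitary matrix during $T$ instants and observed in white Gaussian noise. The receiver separates first and then decodes each output on its own. For fixed $r$ and signal-to-noise ratio $s$, the least rate loss over all schemes with independent symbols has order $1/\sqrt{T\log T}$ as $T\to\infty$. This order is attained without pilots, by a known shaped constellation and a closed-form estimator built on a centroid of infinite order. Its loss is asymptotically within a factor $\sqrt{1+1/s}$ of the optimum. Estimating the mixture from training symbols alone loses at least order $1/\sqrt T$.

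## 1. INTRODUCTION

This paper is concerned with the communication rate lost through not knowing the unitary matrix $Q$ in the mixture

$$z_t=Qx_t+n_t,\qquad t=1,\dots,T. \tag{1}$$

Zarzoso and Nandi [1] unified the closed-form estimators of $Q$ for two real or complex sources. Their estimators read the mixing angles from the phase of a *centroid*, a linear combination of cumulants. They obtained centroids of arbitrary order, suggested combining several orders for accuracy in noise, and named digital communications as an application.

There the purpose of a blind method is to save the rate spent on training. With optimized training, the loss against a receiver that knows the channel has order $T^{-1/2}$ [2, 3]. Blindness has a cost too, since capacity calls for Gaussian sources and these cannot be separated [4]. Shaping a constellation towards the Gaussian law has long been known to impair blind receivers [5]. A small estimation variance for given sources therefore does not show that anything is saved.

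Earlier information-theoretic studies treat other receivers or regimes. Medles and Slock [6] let recovered data assist the channel estimate, and Ferrante [7] studies pilot-free reception at high signal-to-noise ratio (SNR). We know of no earlier determination of the best loss when separation precedes decoding.

We find the order of that loss by optimizing the sources and the estimator together. Section 2 states the result. Section 3 gives the blind scheme, whose first stage combines the moment versions of infinitely many centroids of [1]. Section 4 proves the lower bounds, and shows what limits estimators of finite order.

Scalars lie in $\mathbb K=\mathbb R$ ($d=1$) or $\mathbb K=\mathbb C$ ($d=2$), identified with $\mathbb R^d$. Unitary means orthogonal when $d=1$. We write $j=\sqrt{-1}$, a dot for the real inner product, and $\gamma$ for the standard Gaussian density; $\gamma(R)$ is its value at radius $R$. Logarithms are natural, and constants may depend on $r$ and $s$. Differential entropy is denoted by $h$. We use the entropy power inequality (EPI) [8]: for independent $U,V$ in $\mathbb R^d$ with finite entropies,

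$$e^{2h(U+V)/d}\ge e^{2h(U)/d}+e^{2h(V)/d}.$$

## 2. THE RATE LOSS OF A SEPARATION SCHEME

Fix $r\ge2$ and $s>0$, and put $\sigma^2=1/(1+s)$ and $\rho=s/(1+s)$. The noise in (1) is white Gaussian with variance $\sigma^2$ per real dimension. The matrix $Q$ is uniform on the unitary group. Sources, noise and $Q$ are independent. A *scheme* has two parts.

* **Source laws.** The $rT$ symbols $x_{it}$ are independent. Their laws are known to the receiver and are arbitrary subject to $\sum_{i,t}\mathrm E|x_{it}|^2\le drT\rho$.
* **Separators.** At instant $t$ the receiver applies $\hat Q_t^H$, where $\hat Q_t$ is a unitary matrix computed in any way from the samples $z_{t'}$, $t'\ne t$.

The current sample is left out so that the separator acts on it linearly. Laws may vary with $t$, be deterministic or have nonzero means. Pilots, power boosting, superimposed pilots and semi-blind estimation are thus all included. A *training scheme* is one whose separators use only instants at which all symbols are deterministic.

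The output is $G_ty_t$, where $G_t=\hat Q_t^HQ$ and $y_t=x_t+Q^Hn_t$. The vector $y_t$ has independent components and is independent of $G_t$. For a fixed unitary $G$, define the rate and the crosstalk of source $i$ by

$$R_{it}(G)=\max_k I\big(x_{it};(Gy_t)_k\big),\qquad \alpha_i(G)=1-\max_k|G_{ki}|^2 .$$

As usual in source separation, the order and phases of the outputs are immaterial. With $Q$ known, the capacity is $\frac12\log(1+s)$ per real dimension. The *rate loss* is

$$\Lambda=\tfrac12\log(1+s)-\frac1{drT}\sum_{i,t}\mathrm E\,R_{it}(G_t). \tag{2}$$

**Theorem 1.** *Let $\lambda_T=\sqrt{(r-1)/(T\log T)}$. For real and complex mixtures, with $r$ and $s$ fixed and $T\to\infty$:*

*(a) The blind scheme of Section 3, which has i.i.d. zero-mean symbols, satisfies $\Lambda\le(1+o(1))\lambda_T$. This bound also holds for each fixed $Q$, uniformly in $Q$.*

*(b) Every scheme satisfies $\Lambda\ge(\sqrt\rho-o(1))\lambda_T$.*

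*(c) Every training scheme satisfies $\Lambda\ge(1-o(1))\sqrt{\rho(r-1)/(2T)}$.*

Taking ratios gives the following.

**Corollary 2.** *In the same limit, every training scheme loses at least $(1-o(1))\sqrt{\frac\rho2\log T}$ times as much as the blind scheme. The loss of the blind scheme is at most $\sqrt{1+1/s}+o(1)$ times the optimum.*

The last factor is $1.05$ at 10 dB and $1.005$ at 20 dB. Receivers that feed decoded data back into the estimator, as in [6], are not covered by the lower bounds.

One identity is used throughout. Let a noisy source $y=x+n\in\mathbb K$ have density $p=f\gamma$ and second moment $\mu=\mathrm E|y|^2$. Its non-Gaussianity is $D=\int f\log f\,\gamma$. Then

$$h(y)=\tfrac d2\log2\pi+\tfrac\mu2-D,\qquad I(x;y)=\tfrac d2\log(1+s)+\tfrac{\mu-d}2-D. \tag{3}$$

## 3. A CLOSED-FORM SOLUTION BASED ON SHAPED CONSTELLATIONS

### 3.1. Shaped Constellations

Set

$$\varepsilon^2=\lambda_T/2,\qquad \omega^2=s\log(1/\varepsilon^2)\sim\tfrac s2\log T. \tag{4}$$

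Each real coordinate of each symbol is drawn independently from the grid $(2\pi\rho/\omega)\mathbb Z$, with probabilities proportional to $e^{-x^2/2\rho}$. This is Gaussian-shaped PAM or QAM on an unbounded grid. Such inputs are known to approach capacity as the grid is refined [9], and the computation in this subsection is of the kind used there.

By Poisson summation, a noisy real coordinate has characteristic function and density ratio

$$\varphi(\xi)=Z^{-1}\sum_{k\in\mathbb Z}\varepsilon^{k^2}e^{-(\xi-k\omega)^2/2},\qquad f(y)=Z^{-1}\sum_{k\in\mathbb Z}\varepsilon^{k^2}\cos k\omega y, \tag{5}$$

where $Z=1+O(\varepsilon)$. Thus $f\to1$ uniformly and $\int(f-1)^2\gamma\sim2\varepsilon^2$. The non-Gaussianity per real coordinate is therefore $D_1\sim\varepsilon^2$.

By (5), the variance of a symbol coordinate is $P=\rho-o(1)$. To use the power exactly, run the construction with a design parameter $s'$ in place of $s$, and the corresponding $\rho'$ and $\sigma'$. The true SNR is continuous in $s'$ and equals $s'-o(1)$, uniformly near $s$. It therefore equals $s$ for some $s'=s+o(1)$. A common rescaling of signal and noise restores the normalization of Section 2. All estimates below are uniform in $s'$, so we drop the primes and take $P/\sigma^2=s$.

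**Lemma 3.** *For these sources, $\Lambda\le D_1+\frac s2\max_{i,t}\mathrm E\,\alpha_i(G_t)$.*

*Proof.* Let $u=\sum_l w_ly_l$, with $|w|=1$ and $|w_i|^2=1-\alpha$. The EPI and (3) give

$$h(u)\ge h(y_i)\ge\tfrac d2\log2\pi e(P+\sigma^2)-dD_1.$$

The Gaussian upper bound on entropy gives $h(u\mid x_i)\le\frac d2\log2\pi e(\sigma^2+\alpha P)$. Subtract, and use $\log(1+s\alpha)\le s\alpha$. ∎

### 3.2. A Centroid of Infinite Order

Identify $\mathbb K^r$ with $\mathbb R^N$, $N=dr$. Let $q_1,\dots,q_r$ be the columns of $Q$, and put $q_{r+l}=jq_l$ in the complex case. In the rest of this section, $y_l=q_l\cdot z$ denotes a real coordinate. These $N$ variables are i.i.d. Regarding $Q$ as a real matrix, the characteristic function of $z$ is

$$\Psi_Q(\xi)=Z^{-N}\sum_{k\in\mathbb Z^N}\varepsilon^{|k|^2}e^{-|\xi-\omega Qk|^2/2}. \tag{6}$$

Characteristic functions were used for separation in [10]. Here we exploit the bumps at $\pm\omega q_l$. From $T_0=\lfloor T/\log T\rfloor$ of the available samples, form the tensor-valued centroid

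$$\hat{\mathcal C}=\frac1{T_0}\sum_t\int_{|b|=1}\cos(\omega\, b\cdot z_t)\,b^{\otimes4}\,db, \tag{7}$$

where $db$ is the uniform probability measure on the sphere. The law of $(y_l)$ is invariant under signed permutations. Hence

$$\mathrm E\,\hat{\mathcal C}=\kappa\sum_lq_l^{\otimes4}+\kappa'\mathcal S,\qquad \mathcal S_{iklm}=\delta_{ik}\delta_{lm}+\delta_{il}\delta_{km}+\delta_{im}\delta_{kl},$$

with the known constants

$$\kappa=\int\Psi_{\rm Id}(\omega b)(b_1^4-3b_1^2b_2^2)\,db,\qquad \kappa'=\int\Psi_{\rm Id}(\omega b)\,b_1^2b_2^2\,db .$$

Put $\hat{\mathcal K}=(\hat{\mathcal C}-\kappa'\mathcal S)/\kappa$. As with cumulant matrices [11], we diagonalize a slice. Among the vectors $v=(1,k,\dots,k^{N-1})$, $1\le k\le N^3$, choose one that maximizes the least eigenvalue gap of $\hat{\mathcal K}(v,v,\cdot,\cdot)$. Keep $r$ unit eigenvectors $b_1,\dots,b_r$ of this matrix with $|b_l^Hb_m|<1/2$ for $l\ne m$. If this is impossible, the estimator returns the identity.

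**Lemma 4.** *Let $\delta=T^{-1/4}(\log T)^{N+2}$. With probability $1-o(1/T)$, uniformly in $Q$, the columns of $Q$ can be permuted and multiplied by $\pm1$ (or $\pm j$ if $d=2$) so that $|b_l-q_l|\le\delta$ for $l\le r$.*

*Proof.* Insert (6) into the formula for $\kappa$. The term $k=0$ contributes zero, because $b_1^4-3b_1^2b_2^2$ has spherical mean zero. By Laplace's method, the terms with $|k|=1$ contribute $(c+o(1))\varepsilon\omega^{1-N}$, with $c>0$. The others contribute $O(\varepsilon^2)$.

The summands in (7) are bounded. By Hoeffding's inequality, with probability $1-o(1/T)$ every entry of $\hat{\mathcal C}$ is within $T^{-1/2}\log^2T$ of its mean. In that event $\hat{\mathcal K}=\sum_lq_l^{\otimes4}+o(\delta)$.

The exact slice has eigenvectors $q_l$ and eigenvalues $(q_l\cdot v)^2$. Each $(q_l\pm q_m)\cdot v$, $l\neq m$, is a nonzero polynomial in $k$ of degree below $N$. Some listed $v$ therefore gives distinct eigenvalues. By compactness, the best gap is bounded below uniformly in $Q$, so the computed eigenvectors are within $o(\delta)$ of the $\pm q_l$. In the complex case, the selection rule keeps one from each pair $q_l,jq_l$. ∎

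This relabelling does not change the source law, and we adopt it from now on.

### 3.3. Blind Parameter Estimation

#### 3.3.1. General result

One correction follows, in the manner of the classical one-step scoring estimator. In the complex case put $b_{r+l}=jb_l$. Using the remaining $T_1\sim T$ samples, compute

$$\hat b_l=b_l-\frac1{\varepsilon\omega T_1}\sum_t\big(z_t-(b_l\cdot z_t)b_l\big)\sin(\omega\,b_l\cdot z_t),\qquad l\le N. \tag{8}$$

Let $\hat B$ be the $r\times r$ matrix with columns $\hat b_l$ if $d=1$, and $(\hat b_l-j\hat b_{r+l})/2$ if $d=2$. The estimate $\hat Q$ is a unitary polar factor of $\hat B$. The procedure uses sample averages, a fixed number of eigendecompositions and one polar decomposition. There are no sweeps or further iterations.

**Lemma 5.** *Uniformly in $Q$, $\ \mathrm E\,\alpha_i(\hat Q^HQ)\le(1+o(1))\dfrac{r-1}{4T\varepsilon^2\omega^2}$.*

*Proof.* Put $\tau^2=1/(2T\varepsilon^2\omega^2)$, which has order $(T\log T)^{-1/2}$. Failure of Lemma 4 contributes $o(1/T)=o(\tau^2)$. Condition on a successful first stage.

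*Bias.* Let $\Pi_b$ be the real orthogonal projector onto $b^\perp$. We have $\mathrm E[z\sin(\xi\cdot z)]=-\nabla\Psi_Q(\xi)$. With $b=b_l$, (6) gives

$$\mathrm E\,\hat b_l=b+Z^{-N}\sum_{k\ne0}\varepsilon^{|k|^2-1}e^{-\omega^2|b-Qk|^2/2}\,\Pi_bQk .$$

The term with $Qk=q_l$ equals $q_l-b+O(\delta^2+\varepsilon\delta+\omega^2\delta^3)$. The sum of the other terms vanishes at $b=q_l$, by symmetry in the signs of $k_m$, $m\ne l$. Near $q_l$, each of these terms contains a factor $\varepsilon$ or a factor at most $e^{-\omega^2/2}$. Their sum thus has Lipschitz constant $O(T^{-c})$ for some $c>0$. The bias is $o(\tau)$.

*Covariance.* Replacing $b_l$ by $q_l$ changes a summand of (8) by $O(\omega\delta)=o(1)$ in $L^2$. The summand then has coordinates $y_m\sin\omega y_l$, $m\neq l$. Each has variance $\frac12+o(1)$. By oddness, two distinct ones are uncorrelated unless they are indexed by $(m,l)$ and $(l,m)$. In that case their covariance is $\varphi'(\omega)^2=o(1)$.

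The errors $q_m\cdot(\hat b_l-q_l)$, $m\ne l$, consequently have second-moment matrix $\tau^2(\mathrm{Id}+o(1))$. The summands have bounded fourth moments, so $\mathrm E|\hat b_l-q_l|^4=O(\tau^4)$.

*Projection.* Put $W=Q^H\hat B-\mathrm{Id}$. Then

$$Q^H\hat Q=\mathrm{Id}+\tfrac12(W-W^H)+O(\|W\|^2).$$

For $d=1$, an off-diagonal entry of $\frac12(W-W^H)$ is a signed mean of two of the errors above. For $d=2$, its real and imaginary parts are each a signed mean of four. In both cases its mean square is $(\frac12+o(1))\tau^2$. Summing over $r-1$ entries proves the lemma. ∎

*Proof of Theorem 1(a).* For each $t$, apply the estimator to the other $T-1$ samples. Lemmas 3 and 5, with (4), give

$$\Lambda\le(1+o(1))\Big(\varepsilon^2+\frac{r-1}{4\varepsilon^2T\log T}\Big)=(1+o(1))\lambda_T.\qquad∎$$

#### 3.3.2. Particular case

For two real sources rotated by an angle $\theta$, let $w=z_1+jz_2$. Contracting (7) with $(1,j)^{\otimes4}$ gives the sample mean $\xi$ of

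$$J_4(\omega|w|)\,e^{j4\angle w}=\sum_{m\ge0}\frac{(-1)^m(\omega/2)^{4+2m}}{m!\,(m+4)!}\,w^4|w|^{2m},$$

where $J_4$ is the Bessel function. The terms are the moment versions of the centroids of index $(4,m)$ in [1]. Since $\mathrm E\,\xi=2\kappa e^{j4\theta}$, the first stage may be replaced by $\tilde\theta=\frac14\angle\xi$. Let $(u_1,u_2)$ be the data rotated by $-\tilde\theta$. The correction becomes

$$\hat\theta=\tilde\theta+\arctan\Big[\frac1{2\varepsilon\omega T_1}\sum_t\big(u_{1t}\sin\omega u_{2t}-u_{2t}\sin\omega u_{1t}\big)\Big].$$

## 4. A GENERAL LOWER BOUND

### 4.1. Fisher Information and Non-Gaussianity

By (3), a source pays $D$ in rate. The information it supplies about $Q$ is governed by $\mathcal I=\int|\nabla f|^2f^{-1}\gamma$. For (5) one has $\mathcal I\sim2sD\log(1/D)$. We need to know that no source does much better.

**Proposition 6.** *For every $\eta>0$ there is $C_\eta$ such that every real or complex source of finite power satisfies*

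$$\mathcal I\le\big(2(1+s)+\eta\big)D\log_+(1/D)+C_\eta D .$$

Related bounds between two Gaussian mixtures, in terms of the Hellinger distance, are due to Jiang and Zhang [12] and to Chen and Wu [13]. They involve regularization or tail conditions on the mixing laws. Our sources are arbitrary and the leading constant matters, so a separate proof is needed.

Let $\mathcal F_d$ be the class of finite functions $f(y)=e^{-s|y|^2/2}\int e^{m\cdot y}\,d\nu(m)$ on $\mathbb R^d$, where $\nu$ is a nonzero positive measure. Equivalently, $f\gamma$ is an unnormalized mixture of Gaussian densities of variance $\sigma^2$. Fixing one coordinate maps $\mathcal F_2$ into $\mathcal F_1$. Each such $f$ is entire, and with $V=\log f$,

$$\nabla^2V\succeq-s\,\mathrm{Id},\qquad |f(y+jv)|\le f(y)\,e^{s|v|^2/2}\quad(y,v\in\mathbb R^d). \tag{9}$$

Put $\Phi(u)=u\log u-u+1$. Young's inequality reads

$$ut\le\Phi(u)+e^t-1. \tag{10}$$

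Lemmas 7–9 concern an arbitrary sequence of pairs $(f,D)$ with $f\in\mathcal F_d$, $\int\Phi(f)\gamma\le D$ and $0<D\to0$. Write $L=\log(1/D)$ and $a=\sqrt{2L}$, and define $R_0$ by $\gamma(R_0)=aD$. For a cutoff $\chi:\mathbb R^d\to[0,1]$, set

$$\mathcal I[\chi]=\int\chi^2\frac{|\nabla f|^2}f\gamma,\qquad \mathcal D[\chi]=\int\chi^2\Phi(f)\gamma .$$

Well inside radius $R_0$, the function $(f-1)\sqrt\gamma$ turns out to be nearly band-limited. Near that radius and beyond it, we use convexity instead.

**Lemma 7.** *Let $\gamma(R)=KaD$, with $K\to\infty$ and $K\le L$. Fix $\eta>0$ and put $\tau=\sqrt{\eta/(16s)}$. Eventually $V\le\eta$ on $|y|\le R$, and $V\ge-\eta$ on $|y|\le R+\tau$.*

*Proof.* Suppose $V(y_0)>\eta$ with $|y_0|\le R$. By (9), $V(y_0+u)\ge\eta/2$ on the half-ball $|u|^2\le\eta/s$, $\nabla V(y_0)\cdot u\ge0$. The slab $|y_0\cdot u|\le1$ meets the full ball in a centrally symmetric set of volume at least $c/a$. At least half of that set lies in the half-ball, and there $\gamma(y_0+u)\ge c\gamma(R)$. Hence $D\ge c_\eta KD$, which eventually fails.

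Suppose next that $V(y_0)<-\eta$ with $|y_0|\le R+\tau$. Let $y_1$ range over a ball of radius $\tau$ that lies in $|y|\le R-\tau$ and within distance $4\tau$ of $y_0$. By (9) and the first part,

$$V\big(\tfrac{y_0+y_1}2\big)\le-\eta/2+o(1)+2s\tau^2\le-\eta/4.$$

These midpoints fill a ball of radius $\tau/2$ inside $|y|\le R$. Thus $D\ge c_\eta\gamma(R)$, which again eventually fails. ∎

**Lemma 8.** *Let $\ell\le L$ and $\ell/a^{d-1}\to\infty$. If $\chi$ has Lipschitz constant $o(a)$ and is supported in $|y|^2\le R_0^2-2\ell$, then*

$$\mathcal I[\chi]\le2(1+s)L\,\mathcal D[\chi]+o(LD).$$

*Proof.* Define $R$ by $\gamma(R)=\ell aD$. Then $R^2\le2L$, and $f\to1$ uniformly on $|y|\le R$ by Lemma 7. Put

$$W=\big(1-e^{(|y|^2-R^2)/\ell}\big)_+^2,\qquad u=W(f-1)\sqrt\gamma .$$

We have $\|u\|_2^2=O(D)$. The window $W$ has Lipschitz constant $O(a/\ell)$, and $W\ge(1-1/e)^2$ on the support of $\chi$.

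We bound $\hat u(\xi)=\int u\,e^{j\xi\cdot y}dy$ for $|\xi|\ge1$ by integrating along chords of the ball parallel to $\xi$. On a chord $-b\le x\le b$, the function $u$ is the restriction of an entire function $F(x)$. Let $k=(2s+1)/4$. For $v\ge0$, (9) gives

$$|F(x+jv)|\le Ce^{kv^2}\quad(|x|\le b),\qquad |F(\pm b+jv)|\le C\,\frac{v^2(a+v)^2}{\ell^2}\sqrt{\ell aD}\;e^{kv^2}.$$

The second bound uses $|1-e^\zeta|\le|\zeta|$ for $\operatorname{Re}\zeta\le0$.

Move the contour to the other three sides of the rectangle of height $|\xi|/2k$ above the chord. On these sides $kv^2-|\xi|v\le-|\xi|v/2$. After integration over the chords,

$$|\hat u(\xi)|\le Ca^de^{-|\xi|^2/(2s+1)}+C\ell^{-3/2}a^{d+3/2}D^{1/2}|\xi|^{-3}.$$

Put $\Omega^2=(s+\frac12)L$ and fix $\eta>0$. It follows that

$$\int_{|\xi|>(1+\eta)\Omega}|\xi|^2|\hat u|^2\le o(D)+C\,(a^{d-1}/\ell)^3a^2D=o(LD). \tag{11}$$

Take a smooth $g$ with values in $[0,1]$, equal to 1 on $|\xi|\le1+\eta$ and to 0 on $|\xi|\ge1+2\eta$. Let $\mathcal P$ be the gradient followed by the Fourier multiplier $g(\xi/\Omega)$. Then $\|\mathcal P\|\le(1+2\eta)\Omega$, and $\|\nabla u-\mathcal Pu\|_2=o(a\sqrt D)$ by (11).

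The first absolute moment of the kernel of $\mathcal P$ does not depend on $\Omega$. The function $\chi/W$, extended by zero, is bounded and has Lipschitz constant $o(a)$. Its commutator with $\mathcal P$ therefore has norm $o(a)$. For $w=(\chi/W)u=\chi(f-1)\sqrt\gamma$ we obtain

$$\|\nabla w\|_2\le(1+2\eta)\Omega\|w\|_2+o(a\sqrt D).$$

Finally, $\chi\sqrt\gamma\,\nabla f=\nabla w+yw/2-(f-1)\sqrt\gamma\,\nabla\chi$, and the last term has norm $o(a\sqrt D)$. Integration by parts gives

$$\|\nabla w+yw/2\|_2^2=\|\nabla w\|_2^2+\tfrac14\|yw\|_2^2-\tfrac d2\|w\|_2^2\le\|\nabla w\|_2^2+\tfrac L2\|w\|_2^2 .$$

Now $f\to1$ on the support, so $\|w\|_2^2=(2+o(1))\mathcal D[\chi]$. Since $\Omega^2+L/2=(1+s)L$ and $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 9.** *Let $d=1$. There is a sequence $\ell\to\infty$, $\ell=O(\log L)$, such that every $\chi$ with Lipschitz constant $o(a)$ and support in $E=\{y^2\ge R_0^2-4\ell\}$ satisfies*

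$$\mathcal I[\chi]\le2L\,\mathcal D[\chi]+o(LD).$$

*Proof.* Apply Lemma 7 with $K=L$. Let $\eta\to0$ so slowly that its conclusion persists and $\tau\ge2a^{-1/2}$. Then $f>f_0:=1-\eta$ on $|y|\le a+a^{-1/2}$. Define $\ell$ by $e^{2\ell}=\eta^{-1/2}$. The Gaussian tail bound and (10) give

$$\int_Ef\gamma=O(\eta^{-1/2}D)=o(LD). \tag{12}$$

*The set $f\le f_0$.* The Gaussian mixture $f\gamma$ has bounded mass by (10), so it is bounded. Thus $V(y)\le y^2/2+C$. Using (9) with a step $\pm(1+|y|)$ gives $|V'|\le C(1+|y|)+|V|$. Hence $fV'^2\le C(1+y^2)$ wherever $f\le1$. The set $f\le f_0$ lies in $|y|>a+a^{-1/2}$, so it contributes $o(D)$.

*The set $f>f_0$.* Put $A=(f-f_0)_+$ and $B=\int_{f_0}^{\max(f,f_0)}(1-f_0/u)\,du$. Directly from these definitions,

$$B'=AV',\qquad A^2/f\le2B,\qquad B\le\min\{f,\ \Phi(f)+2\eta f\}.$$

For any fixed $\eta'>0$, apply (10) with $t$ a small multiple of $y^2$. This gives $\int_{y^2>(2+\eta')L}y^2f\gamma=O(D)$. Together with (12), these bounds yield

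$$\int_EB\gamma=O(D),\qquad\int_E|y|B\gamma=O(aD),\qquad\int\chi^2y^2B\gamma\le2L\,\mathcal D[\chi]+o(LD).$$

The contribution to be bounded is $X=\int\chi^2A'V'\gamma$, which is finite by (13) below. Two integrations by parts give

$$X=-\int\chi^2AV''\gamma+\int B\,(y^2\chi^2-\chi^2-2y\chi\chi')\gamma-2\int\chi\chi'AV'\gamma .$$

The boundary terms are integrable functions of the endpoints, so they vanish along suitable sequences.

The first term is at most $s\int_Ef\gamma=o(LD)$. The second is at most $2L\mathcal D[\chi]+o(LD)$. The third is $o(a)\sqrt{XD}$ by Cauchy–Schwarz. Solving for $X$ proves the claim. ∎

*Proof of Proposition 6.* Write $\nabla\log f=\nabla\log(f\gamma)+y$. Convexity of Fisher information and (10) give, for any $f\in\mathcal F_d$ with $\int\Phi(f)\gamma\le D$,

$$\mathcal I\le2d(1+s)\int f\gamma+2\int|y|^2f\gamma\le C(1+D). \tag{13}$$

This settles the case where $D$ is bounded away from zero.

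Let $d=1$. Choose $\chi_0^2+\chi_1^2=1$, with Lipschitz constants $O(a/\ell)$ and supports as in Lemmas 8 and 9 respectively. For a 1-Lipschitz cutoff $\chi$, apply these lemmas to $\chi\chi_0$ and $\chi\chi_1$ and add. The sequence $(f,D)$ was arbitrary. With (13), we conclude that

$$\mathcal I[\chi]\le\log_+(1/D)\,\big[2(1+s)\mathcal D[\chi]+\eta D\big]+C_\eta D \tag{14}$$

for all $f\in\mathcal F_1$, all positive $D\ge\int\Phi(f)\gamma$ and all such $\chi$. The choice $\chi=1$ proves the real case.

Let $d=2$ and $D\to0$. Take 1-Lipschitz cutoffs with $\chi_0^2+\chi_1^2=1$, supported in $|y|\le a-\sqrt a$ and $|y|\ge a-2\sqrt a$ respectively. Lemma 8 applies to $\chi_0$, with $\ell=a^{3/2}/2$.

For $\chi_1$, apply (14) on each line $y_2=\text{const}$, with $D$ replaced by

$$\tilde D(y_2)=\int\Phi(f)\gamma(y_1)\,dy_1+\frac{De^{y_2^2/2}}{1+y_2^2}.$$

Here $\int\tilde D\gamma=O(D)$ and $\log_+(1/\tilde D)\le(L-y_2^2/2)_++O(\log L)$. Do the same with the coordinates exchanged. On the support of $\chi_1$,

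$$(L-y_1^2/2)_++(L-y_2^2/2)_+\le\max(L,\,2L-|y|^2/2)\le L+o(L).$$

Integrating over the lines and letting $\eta\to0$ gives $\mathcal I[\chi_1]\le2(1+s)L\mathcal D[\chi_1]+o(LD)$. Add the bound for $\chi_0$. ∎

### 4.2. Crosstalk

The next lemma shows that crosstalk costs the same, to first order, for nearly Gaussian sources as for Gaussian ones. The Gaussian bound on entropy in (3) gives

$$D\ge\tfrac d2\big(\mu/d-1-\log(\mu/d)\big). \tag{15}$$

**Lemma 10.** *For every $\eta\in(0,1)$ there are $\delta>0$ and $\alpha_0\in(0,\frac12)$ with the following property. At any instant where all sources have $D_l\le\delta$, every unitary $G$ satisfies*

$$R_i(G)\le I(x_i;y_i)-(1-\eta)\tfrac{ds}2\min(\alpha_i(G),\alpha_0).$$

*Proof.* Consider an output $u=\sum_lw_ly_l$ with $|w|=1$, and put $\alpha=1-|w_i|^2\ge\alpha_i(G)$. Take any sequence along which all $D_l\to0$. Then $y_l$ tends to $\gamma$ in total variation, and $\mu_l\to d$ by (15). Hence $|y_l|^2$ is uniformly integrable and $h(y_l)\to h(\gamma)$.

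Suppose first that $0<\alpha\to0$. Put $v=\sum_{l\ne i}w_l(y_l-\mathrm Ey_l)/w_i$. Then $\mathrm E|v|^2\sim d\alpha$, and $|v|^2/\alpha$ is uniformly integrable. Writing $y_i=x_i+n_i$, we have $I(x_i;u)=h(y_i+v)-h(n_i+v)$. The EPI gives

$$h(n_i+v)-h(n_i)\ge(1-o(1))\tfrac d2(1+s)\alpha .$$

Let $p$ be the density of $y_i$. Nonnegativity of relative entropy gives

$$h(y_i+v)-h(y_i)\le\mathrm E[\log p(y_i)-\log p(y_i+v)].$$

Expand the right side by Taylor's formula. The linear term has mean zero. By (9), $-\nabla^2\log p\preceq(1+s)\mathrm{Id}$ everywhere. By Lemma 7, (9) and Montel's theorem, $-\nabla^2\log p\to\mathrm{Id}$ locally uniformly. Independence and uniform integrability then bound the right side by $(1+o(1))d\alpha/2$.

Subtraction yields $I(x_i;y_i)-I(x_i;u)\ge(1-o(1))ds\alpha/2$. The assertion thus holds for $\alpha\le\alpha_0$ once $\delta$ and $\alpha_0$ are small. We may also require $\log(1+s\alpha_0)>(1-\eta)s\alpha_0$.

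For general $\alpha$, use the Gaussian bound for $h(u)$ and the EPI for $h(u\mid x_i)$. Uniformly in $w$,

$$I(x_i;u)\le I(x_i;y_i)-\tfrac d2\log(1+s\alpha)+o(1).$$

Reducing $\delta$ covers $\alpha\ge\alpha_0$. ∎

We now bound the crosstalk from below by a van Trees argument [14] on the unitary group. Fix $i\ne l$. Let $u=1$ if $d=1$, and $u\in\{1,j\}$ if $d=2$. Let $X$ be the skew-Hermitian matrix whose only nonzero entries are $X_{li}=u$ and $X_{il}=-\bar u$. At one instant, the score of the family $Qe^{\theta X}$ at $\theta=0$ is

$$S_u=\operatorname{Re}\big[\bar u\,(\bar\psi_iy_l-\psi_l\bar y_i)\big],\qquad \psi_i=\nabla\log p_i(y_i)\in\mathbb K. \tag{16}$$

We have $\mathrm E\,\bar\psi_iy_i=-d$ and $\mathcal J_i:=\mathrm E|\psi_i|^2=\mathcal I_i-\mu_i+2d\le d(1+s)$. Therefore

$$\sum_u\mathrm E\,S_u^2=\mathcal J_i\mu_l+\mathcal J_l\mu_i-2d^2=\mathcal I_i\mu_l+\mathcal I_l\mu_i-2(\mu_i-d)(\mu_l-d). \tag{17}$$

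Let $F_{il}$ be the sum of (17) over all instants that the separators use.

**Lemma 11.** *Fix $\alpha_0\in(0,\frac12)$ and put $\bar\alpha=\mathrm E\min(\alpha_i(G_t),\alpha_0)$. With $C$ depending only on $\alpha_0$ and $r$,*

$$\bar\alpha\ge(1-C\bar\alpha)_+^2\sum_{l\ne i}\frac{d^2}{F_{il}} .$$

*If some $F_{il}=0$, this is read as $C\bar\alpha\ge1$.*

*Proof.* Take a smooth $g$ with values in $[0,1]$, equal to 1 on $[0,\alpha_0/2]$ and to 0 on $[\alpha_0,1]$. Since $\alpha_i$ is smooth where it is below $\frac12$, the functions

$$\phi_{lu}(G)=g(\alpha_i)\operatorname{Re}\sum_k|G_{ki}|^2\,\bar G_{ki}\,u\,G_{kl}$$

are smooth. Parseval's identity in the basis of columns of $G$ gives

$$\sum_{l\ne i}\sum_u\phi_{lu}^2=g(\alpha_i)^2\Big[\sum_k|G_{ki}|^6-\Big(\sum_k|G_{ki}|^4\Big)^2\Big]\le\min(\alpha_i,\alpha_0).$$

Indeed, the bracket is the variance of a $[0,1]$-valued variable that takes one value with probability at least $1-\alpha_i$.

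Let $\dot\phi_{lu}$ be the derivative along $Ge^{\theta X}$. Where $\alpha_i<\alpha_0/2$,

$$-\dot\phi_{lu}\ge\sum_k|G_{ki}|^4-3\sum_k|G_{ki}|^2|G_{kl}|^2\ge1-8\alpha_i .$$

As $\dot\phi_{lu}$ is bounded, $-\dot\phi_{lu}\ge1-C\min(\alpha_i,\alpha_0)$ everywhere.

Invariance of the uniform law of $Q$ gives $-\mathrm E\,\dot\phi_{lu}=\mathrm E[\phi_{lu}S]$. Here $S$ is the sum of the independent centred scores (16) over the instants used by $\hat Q_t$. Hence $(1-C\bar\alpha)_+^2\le\mathrm E\phi_{lu}^2\cdot\mathrm ES^2$. Divide by $\mathrm ES^2$ and sum over $l$ and $u$, using the harmonic–arithmetic mean inequality in $u$. ∎

### 4.3. Proof of Theorem 1(b) and (c)

Consider a sequence of schemes. We may assume $\Lambda\to0$. Put

$$\bar D_i=\frac1T\sum_tD_{it},\qquad \Delta=\frac1{dr}\sum_i\bar D_i.$$

Always $R_{it}\le I(x_{it};y_{it})$, and the average of the $\mu_{it}$ is at most $d$. So (3) gives $\Lambda\ge\Delta$.

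Fix $\eta$, and call an instant good if Lemma 10 applies there. Since $\Delta\to0$, a fraction $1-o(1)$ of the instants is good. Let $\bar\alpha_i$ be the average of $\mathrm E\min(\alpha_i(G_t),\alpha_0)$ over the good instants. Then

$$\Lambda\ge\Delta+(1-\eta-o(1))\,\frac s{2r}\sum_i\bar\alpha_i .$$

In particular $\bar\alpha_i\to0$. By convexity, the inequality of Lemma 11 holds for these averages too. Let $\bar F$ be the mean of $F_{il}$ over $i\ne l$. Convexity of the reciprocal gives

$$\Lambda\ge\Delta+(1-\eta-o(1))\,\frac{s(r-1)d^2}{2\bar F}. \tag{18}$$

*General schemes.* At an instant where $D_i+D_l$ is small, (15) gives $(\mu_i-d)^2\le CD_i$, and likewise for $l$. Apply Proposition 6 to the last form of (17). At any other instant, the middle form of (17) is at most $d(1+s)(\mu_i+\mu_l)\le C_\eta(D_i+D_l)$, again by (15). In both cases (17) is at most

$$2d(1+s)(1+\eta)\big[D_i\log_+(1/D_i)+D_l\log_+(1/D_l)\big]+C_\eta(D_i+D_l).$$

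Now $D\log_+(1/D)\le\frac12D\log T+T^{-1/2}$. For large $T$, therefore,

$$\bar F\le2d^2(1+s)(1+2\eta)\,T\log T\,\Big(\Delta+\frac C{\sqrt T\log T}\Big).$$

The term added to $\Delta$ is $o(\lambda_T)$. Insert this bound in (18) and use the arithmetic–geometric mean inequality:

$$\Lambda\ge\Big(\sqrt{\rho\,\frac{1-\eta}{1+2\eta}}-o(1)\Big)\lambda_T .$$

Letting $\eta\to0$ proves (b).

*Training schemes.* For deterministic symbols, (17) equals $d(1+s)(|x_i|^2+|x_l|^2)$, and $D_i\ge|x_i|^2/2$. Thus $\bar F\le4d^2(1+s)T\Delta$. The same step applied to (18) proves (c). ∎

### 4.4. Estimators of Finite Order

By Lemma 5, the estimator of Section 3 has crosstalk of order at most $1/(TD\log(1/D))$. The logarithm accounts for its advantage over training. In terms of asymptotic variance, the performance measure of [1], no combination of centroids of bounded order gains this factor.

**Proposition 12.** *For every order $\beta$ there are $\delta,c>0$ with the following property. Let the source laws be fixed in time, have all moments, and have non-Gaussianity at most $\delta$. Let $Q=Q_0e^{\theta X}$, with $Q_0$ known and $X$ as in Section 4.2. Suppose $\hat\theta$ is a differentiable function of the sample moments of order at most $\beta$, and is consistent for $\theta$ near $0$. Then its asymptotic variance at $\theta=0$ is at least $c/\big(T(D_i+D_l)\big)$.*

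*Proof.* We first show that, for one noisy source, every partial derivative $\partial_m$ and every real polynomial $k$ of degree at most $\beta$,

$$|\mathrm E[k\,\partial_m\log f]|\le C\sqrt{D\,\mathrm Ek^2}. \tag{19}$$

The expectation on the left equals $\int(y_mk-\partial_mk)(f-1)\gamma$. Split it at the set $E=\{f>e^{2+|y|^2/8}\}$.

Outside $E$, use Cauchy–Schwarz with $(f-1)^2\le2(1+f)\Phi(f)$. The contribution is at most $C\sqrt D\|k\|$, for any fixed norm on these polynomials. For small $\delta$, Lemma 7 gives $f\ge\frac12$ on the unit ball, so $\|k\|^2\le C\,\mathrm Ek^2$.

On $E$ we have $\Phi(f)\ge f(1+|y|^2/8)$. The contribution is thus at most $C\sqrt D\,\big(\mathrm Ek^2+\mathrm E(\partial_mk)^2\big)^{1/2}$. Conditioning on the symbol and expanding in Hermite polynomials gives $\mathrm E(\partial_mk)^2\le\beta\sigma^{-2}\mathrm Ek^2$. This proves (19).

By the delta method, the asymptotic variance is $\mathrm EH^2/T$ for a centred polynomial $H$ of degree at most $\beta$. Consistency gives $\mathrm E[HS_u]=1$. The score (16) is unchanged when each $\psi$ is replaced by $\psi+y=\nabla\log f$. Apply (19) conditionally on the other sources, and then Cauchy–Schwarz. This yields $1\le C(D_i+D_l)\,\mathrm EH^2$. ∎

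## 5. CONCLUSIONS

For unitary mixtures of independent symbols in white Gaussian noise, with separation before decoding, the least rate loss has order $1/\sqrt{T\log T}$ at fixed $r$ and SNR. A pilot-free closed-form estimator attains this order, with the same bound per real dimension for real and complex mixtures. Training alone is worse by an unbounded factor. Adding pilots or using a more elaborate estimator can reduce the blind loss by at most a factor $\sqrt{1+1/s}$ in the limit.

The advantage over training grows slowly with $T$, and we make no claim about the block length at which it first appears. At finite SNR the leading constant is located only between $\sqrt\rho$ and $1$. Its exact value remains open, as does the loss for non-unitary mixtures.
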